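# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL HALPERN-TYPE FORWARD-BACKWARD ALGORITHM UNDER CORRECTED CONTROL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu, Deepho, Ibrahim and Abubakar stated a strong convergence theorem for an inertial Halpern-type forward-backward algorithm in a real Hilbert space. As printed, the theorem is false: its proof uses three restrictions on the parameters that are not among its hypotheses. We give a short proof of the theorem with these restrictions restored, two of them in weaker form, and we identify the limit as the solution nearest to the anchor. The proof rests on one identity for convex combinations. It needs no preliminary bound on the iterates, no approximating curve and no subsequence lemma for real sequences. Examples show that none of the three added conditions can be deleted.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

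**Keywords:** Halpern iteration, forward-backward splitting, inertia, strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $B:H\multimap H$ is maximal monotone, with resolvents $J_t^B=(I+tB)^{-1}$, $t>0$. The mapping $A:H\to H$ is $\alpha$-inverse strongly monotone ($\alpha$-ism) for some $\alpha>0$, which means that

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in H.$$

Given a nonexpansive mapping $S:H\to H$ with fixed point set $F(S)$, one seeks a point of

$$\Omega:=F(S)\cap(A+B)^{-1}0 .$$

The forward-backward method [12, 15] approximates zeros of $A+B$, in general only weakly. Halpern's remedy [8] for weak convergence is to average each step with a fixed anchor $u$. For averaged mappings, it suffices that the anchor weights vanish and have a divergent sum [7, 17]. Anchored forward-backward schemes were studied by Takahashi, Takahashi and Toyoda [19] and by Kitkuan *et al.* [11].

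In 2021, Adamu *et al.* [1] added an inertial term. With $T_n:=J^B_{\lambda_n}(I-\lambda_nA)$ and $u,x_0,x_1\in H$, their scheme is

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
z_n=\gamma_nw_n+(1-\gamma_n)T_nw_n,\\
y_n=s_nw_n+(1-s_n)T_nz_n,\\
x_{n+1}=\tau_nu+\sigma_nw_n+\mu_nSy_n .
\end{cases}\tag{1.1}$$

Their main theorem makes the following assertion.

**Statement 1.1** ([1, Theorem 3.6], as printed). *Suppose that $\Omega\ne\emptyset$, that $0<\lambda\le\lambda_n<2\alpha$, and that $\tau_n,\sigma_n,\mu_n,\epsilon_n,\gamma_n,s_n\in(0,1)$ satisfy*

$$\tau_n+\sigma_n+\mu_n=1,\qquad \sum_n\tau_n=\infty,\qquad \tau_n,\epsilon_n,\gamma_n,s_n\to0 .$$

*If $0\le\alpha_n\le a<1$ and $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

**In this form the statement is false.** Take $H=\mathbb R$ and $A=B=S=0$, so that $\Omega=\{0\}$, and let

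$$u=1,\qquad x_0=x_1=\tfrac12,\qquad \tau_n=\mu_n=\tfrac1{n+2},\qquad\sigma_n=\tfrac n{n+2}.\tag{1.2}$$

Then $x_n=\frac12$ for every $n$, however the remaining parameters are chosen.

The proof in [1] shows what is missing. Its passage from $\eta_{n_k}\to0$ to formula (3.9), and its estimate of the inertial term just before (3.16), rely on

$$\liminf_{n\to\infty}\sigma_n\mu_n>0,\qquad \limsup_{n\to\infty}\lambda_n<2\alpha,\qquad \frac{\alpha_n\|x_n-x_{n-1}\|}{\tau_n}\to0 .\tag{1.3}$$

The theorem to be proved is therefore Statement 1.1 with (1.3) added. Theorem 3.5 below contains all of that result, and it weakens the first two conditions in (1.3).

The usual proofs of such theorems have three stages. They bound the iterates. They deal with the non-monotonicity of $\|x_n-p\|$ by Maingé's case distinction [13], or by a lemma that incorporates it, such as that of He and Yang [9]. Finally, they estimate $\limsup\langle u-p,x_{n+1}-p\rangle$ along subsequences. Related results appear in [2, 10, 22] and, in finite dimensions, in [4]. The shortest inertial argument of this kind known to us is that of Tan, Zhou and Li [20], which concerns a single nonexpansive mapping and quotes the He–Yang lemma. The proof in [1] also uses Reich's theorem [16] on approximating curves.

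Our proof does without these stages. We expand $\|x_{n+1}-p\|^2$ exactly and keep the negative term $-\tau_n\|u-x_{n+1}\|^2$. If the desired recursion fails at step $n$, this term forces $x_{n+1}$ to be closer to $u$ than $\Omega$ is, by a fixed margin. The other negative terms force $x_{n+1}$ to be almost a solution. This can happen only finitely often.

**Remark 1.2.** The individual ingredients are not new. The facts in Section 2 are standard, and our last step is the elementary argument behind Xu's lemma [23]. We recall the device of dividing the residual by the anchor weight from work on split fixed point problems, such as [21, 24]. Comparing $\|u-x_n\|$ with $\operatorname{dist}(u,\Omega)$ is familiar from Haugazeau-type methods [5] and Tikhonov regularization [3]. Our contribution is to combine these ideas, through identity (2.1), into a proof that requires no prior information on the sequence.

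## 2. Preliminaries

Besides weak compactness of balls and Banach's contraction principle, we use only the textbook fact that $J_t^B$ is defined on all of $H$ and is nonexpansive [6, 14]. Note that $A$ is monotone and $(1/\alpha)$-Lipschitz, and that $I-S$ is monotone and $2$-Lipschitz.

If $x=\sum_it_ia_i$ is a finite convex combination and $p\in H$, then

$$\|x-p\|^2=\sum_it_i\big(\|a_i-p\|^2-\|a_i-x\|^2\big).\tag{2.1}$$

To see this, expand $\|(a_i-x)+(x-p)\|^2$ and use $\sum_it_i(a_i-x)=0$.

**Lemma 2.1.** *Let $M=A+B$ or $M=I-S$. If $v_n\rightharpoonup q$, $m_n\in Mv_n$ and $m_n\to0$, then $0\in Mq$.*

*Proof.* In both cases $M=G+N$, where $G$ is monotone and Lipschitz and $N$ is maximal monotone ($N=0$ in the second case). For small $t>0$, the mapping $x\mapsto J_t^N(q-tGx)$ is a contraction, and its fixed point $x$ satisfies $(q-x)/t\in Mx$. By monotonicity,

$$\langle (q-x)/t-m_n,\;x-v_n\rangle\ge0 .$$

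In the limit, $-\|q-x\|^2\ge0$. Hence $x=q$ and $0\in Mq$. □

**Lemma 2.2.** *If $0\in(A+B)p$, $t>0$ and $v=J_t^B(x-tAx)$, then*

$$\|v-p\|^2\le\|x-p\|^2-\Big(1-\frac t{2\alpha}\Big)\|x-v\|^2 .$$

*Proof.* Put $r=x-v$ and $g=Ax-Ap$. Since $r/t-Ax\in Bv$ and $-Ap\in Bp$, we have

$$\langle r,v-p\rangle\ge t\langle g,v-p\rangle\ge t\big(\alpha\|g\|^2-\langle g,r\rangle\big)\ge-\frac t{4\alpha}\|r\|^2 .$$

Insert this in $\|x-p\|^2=\|v-p\|^2+2\langle r,v-p\rangle+\|r\|^2$. □

## 3. Main result

**Assumption 3.1.** *The operators $A$, $B$ and $S$ are as in Section 1, and $\Omega\neq\emptyset$.*

**Assumption 3.2.** *The parameters $\tau_n\in(0,1)$, $\sigma_n,\mu_n,\gamma_n,s_n\in[0,1]$, $\alpha_n\ge0$ and $\lambda_n$ satisfy*

$$\tau_n+\sigma_n+\mu_n=1,\qquad\sum_n\tau_n=\infty,\qquad0<\lambda\le\lambda_n<2\alpha,$$

*together with*

- (C1) $\ \sigma_n/\tau_n\to\infty$,
- (C2) $\ \mu_n(1-s_n)(2\alpha-\lambda_n)/\tau_n\to\infty$,
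- (C3) $\ e_n/\tau_n\to0$, *where* $e_n:=\alpha_n\|x_n-x_{n-1}\|$.

**Algorithm 3.3** ([1]). *Fix $u,x_0,x_1\in H$. For $n=1,2,\dots$, select $\alpha_n$ and obtain $x_{n+1}$ from (1.1).*

**Remark 3.4.** The hypotheses of Statement 1.1 together with (1.3) imply Assumption 3.2, because $\tau_n\to0$ while the numerators in (C1) and (C2) stay away from $0$. Condition (C3) can be enforced in advance by taking $\epsilon_n=o(\tau_n)$ in the rule $e_n\le\epsilon_n$ of [1].

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, the sequence $\{x_n\}$ of Algorithm 3.3 converges strongly to the point of $\Omega$ nearest to $u$.*

*Proof.* By Lemma 2.1 with $m_n=0$, the set $\Omega$ is weakly sequentially closed, so it contains a point $p$ nearest to $u$. We show that $x_n\to p$, which also shows that $p$ is unique.

**Step 1: one inequality.** Put $v_n=T_nz_n$ and $\kappa_n=1-\lambda_n/(2\alpha)\in(0,1)$. Convexity of $\|\cdot\|^2$ and Lemma 2.2 give

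$$\|z_n-p\|^2\le\|w_n-p\|^2-\kappa_n(1-\gamma_n)\|w_n-T_nw_n\|^2\le\|w_n-p\|^2-\kappa_n\|w_n-z_n\|^2 .$$

Since $\|Sy_n-p\|\le\|y_n-p\|$, the same two facts then give

$$\begin{aligned}
\|Sy_n-p\|^2&\le s_n\|w_n-p\|^2+(1-s_n)\|v_n-p\|^2\\
&\le\|w_n-p\|^2-(1-s_n)\kappa_n\big(\|w_n-z_n\|^2+\|z_n-v_n\|^2\big).
\end{aligned}$$

Apply (2.1) to $x_{n+1}=\tau_nu+\sigma_nw_n+\mu_nSy_n$ and insert this bound. The result is

$$\|x_{n+1}-p\|^2\le(1-\tau_n)\|w_n-p\|^2+\tau_n\big(\|u-p\|^2-\|u-x_{n+1}\|^2\big)-c_nR_n,\tag{3.1}$$

where $c_n=\min\{\sigma_n,\ \mu_n(1-s_n)\kappa_n\}\le\mu_n$ and

$$R_n=\|Sy_n-x_{n+1}\|^2+\|x_{n+1}-w_n\|^2+\|w_n-z_n\|^2+\|z_n-v_n\|^2 .$$

By (C1) and (C2), $c_n/\tau_n\to\infty$.

**Step 2: the recursion.** Fix $\delta>0$. We claim that, for all large $n$,

$$\|x_{n+1}-p\|^2\le(1-\tau_n)\|w_n-p\|^2+\delta\tau_n .\tag{3.2}$$

Otherwise, (3.1) shows that infinitely many $n$ satisfy

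$$\|u-x_{n+1}\|^2+\frac{c_n}{\tau_n}R_n<\|u-p\|^2-\delta .$$

Along these indices, $x_{n+1}$ is bounded and $R_n\to0$. Pass to a subsequence of them on which $x_{n+1}\rightharpoonup q$. Then $\|u-q\|<\|u-p\|$, by weak lower semicontinuity of the norm.

Since $R_n\to0$ and $y_n$ lies on the segment $[w_n,v_n]$, all distances between the points $Sy_n,x_{n+1},w_n,z_n,v_n,y_n$ tend to $0$. Thus $y_n\rightharpoonup q$, $v_n\rightharpoonup q$, and

$$(I-S)y_n\to0,\qquad (A+B)v_n\ni\frac{z_n-v_n}{\lambda_n}+Av_n-Az_n\to0 .$$

The last limit uses $\lambda_n\ge\lambda$ and the Lipschitz continuity of $A$. Lemma 2.1 gives $q\in\Omega$, contrary to the choice of $p$. This proves (3.2).

**Step 3: conclusion.** Put $d_n=\|x_n-p\|^2$. As $\|w_n-x_n\|=e_n$, convexity gives

$$\|w_n-p\|^2\le\frac{d_n}{1-\tau_n/2}+\frac{e_n^2}{\tau_n/2}.$$

By (C3), the last term is eventually at most $\delta\tau_n$. Since $1-\tau_n\le(1-\tau_n/2)^2$, inequality (3.2) yields

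$$d_{n+1}-4\delta\le(1-\tau_n/2)(d_n-4\delta)$$

for all $n$ from some index $n_0$ on. The product $\prod_{n\ge n_0}(1-\tau_n/2)$ is $0$ because $\sum\tau_n=\infty$. Hence $\limsup d_n\le4\delta$. As $\delta$ was arbitrary, $x_n\to p$. □

**Remark 3.6.** If $S=I$, condition (C1) is unnecessary. Delete $\|x_{n+1}-w_n\|^2$ from $R_n$ and take $c_n=\mu_n(1-s_n)\kappa_n$. The six points in Step 2 still approach one another, because $Sy_n=y_n$. Taking $\sigma_n=\alpha_n=0$ then gives the theorem of Kitkuan *et al.* [11] quoted in [1, Theorem 1.1].

## 4. Applications and Illustrations

### 4.1. Variational inequalities

Let $C\subset H$ be nonempty, closed and convex, and let $B$ be its normal cone operator. This operator is maximal monotone, and $J_t^B$ is the metric projection $P_C$. Theorem 3.5 takes the following form.

**Corollary 4.1.** *Let $A:H\to H$ be $\alpha$-ism and $S$ nonexpansive. Suppose that some $x\in C\cap F(S)$ satisfies $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Under Assumption 3.2, the iteration (1.1) with $T_n=P_C(I-\lambda_nA)$ converges strongly to the nearest such point to $u$.*

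### 4.2. Convex minimization and image restoration

Let $h:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, $L>0$, and let $g$ be proper, convex and lower semicontinuous. Then $\nabla h$ is $(1/L)$-ism by the Baillon–Haddad theorem, $\partial g$ is maximal monotone, and the zeros of $\nabla h+\partial g$ are the minimizers of $h+g$ (see [6]).

**Corollary 4.2.** *Suppose that the nonexpansive mapping $S$ fixes some minimizer of $h+g$. Under Assumption 3.2 with $\alpha=1/L$, the iteration (1.1) with $A=\nabla h$ and $B=\partial g$ converges strongly to the minimizer in $F(S)$ nearest to $u$.*

The $\ell_1$ deblurring model is the case $H=\mathbb R^m$, $S=I$, $h(x)=\frac12\|Dx-b\|^2$ and $g=\rho\|\cdot\|_1$, where $D\ne0$ is a matrix, $\rho>0$ and $L=\|D\|^2$.

### 4.3. Examples showing that the added conditions cannot be deleted

Each example satisfies every hypothesis of Statement 1.1 and two of (C1)–(C3), yet $\{x_n\}$ does not converge to a point of $\Omega$. Unless stated otherwise,

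$$A=B=0,\qquad\alpha=\lambda_n=1,\qquad a=\tfrac12,\qquad\gamma_n=s_n=\epsilon_n=\tfrac1{n+1},$$

so that $y_n=w_n$.

**Example 4.3 (without (C1)).** This is in the spirit of Suzuki's negative result [18] for the plain Halpern iteration. Let $H=\mathbb R$, $S=-I$, $u=3$, $\alpha_n=0$, $\sigma_n=\tau_n$ and $\mu_n=1-2\tau_n$. Then (1.1) reads $x_n+x_{n+1}=3\tau_n(1+x_n)$, which holds for

$$x_n=\frac{(-1)^n}2+\frac1{n+2},\qquad\tau_n=\frac{x_n+x_{n+1}}{3(1+x_n)} .$$

For $n\ge1$ we have $\frac1{3(n+3)}\le\tau_n\le\frac4{3(n+2)}<\frac12$, so the weights are admissible. The sequence $\{x_n\}$ diverges.

**Example 4.4 (without (C2)).** In (1.2), condition (C2) fails because $\mu_n$ is small. It can also fail through the step sizes alone. Let $H=\mathbb R$, $A=S=I$, $u=1$ and $\lambda_n=2-s_n$, so that $\Omega=\{0\}$. Direct computation gives

$$y_n=(1-\theta_n)w_n,\qquad\theta_n=s_n(1-s_n)(2-s_n)^2\sim4/n .$$

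Take $\sigma_n=\mu_n=1/(2+\theta_n)$, $\tau_n=\theta_n/(2+\theta_n)$ and $x_0=x_1=\frac12$. Then $x_n=\frac12$ for every $n$.

**Example 4.5 (without (C3)).** Let $H=\mathbb R^2$, $u=0$, $K=[-1,1]\times[1,\infty)$ and $S=S_0\circ P_K$, where

$$S_0(\xi,\eta)=\Big(-\frac34\xi,\ \eta+\frac{\xi^2}{10\eta}\Big).$$

At a point of $K$, put $t=\xi^2/(10\eta^2)\le\frac1{10}$. The derivative of $S_0$ there sends $(X,Y)$ to

$$\Big(-\tfrac34X,\ \pm\sqrt{2t/5}\,X+(1-t)Y\Big).$$

By the Cauchy–Schwarz inequality, this vector has squared norm at most

$$\Big(\frac9{16}+\frac25\Big)X^2+(1-t)Y^2\le X^2+Y^2 .$$

Since $K$ is convex, $S$ is nonexpansive. It fixes $(0,1)$, so $\Omega\neq\emptyset$.

For large $n$, take $\alpha_n=\frac12$ and prescribe the divergent sequence

$$x_n=\big((-1)^nn^{-1/4},\ 3+\sin\log n\big),$$

with $\epsilon_n=\|x_n-x_{n-1}\|\to0$. Then $w_n=(\xi_n,\eta_n)\in K$, where

$$\xi_n=(-1)^n(2+o(1))n^{-1/4},\qquad\eta_n=3+\sin\log n+O(1/n).$$

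In particular, $t_n:=\xi_n^2/(10\eta_n^2)$ lies between two positive multiples of $n^{-1/2}$.

We now solve for the weights. With $\sigma_n=1-\tau_n-\mu_n$, the last line of (1.1) is $x_{n+1}=(1-\tau_n)w_n+\mu_n(Sw_n-w_n)$. Dividing its two coordinates by $\xi_n$ and $\eta_n$ gives the linear system

$$\tau_n+\tfrac74\mu_n=\tfrac32+o(1),\qquad\tau_n-t_n\mu_n=O(1/n),$$

whose right sides depend only on the prescribed sequence. Its unique solution satisfies $\mu_n\to\frac67$ and $\tau_n\sim\frac67t_n$, so $\sigma_n\to\frac17$. After discarding finitely many indices and renumbering, all hypotheses of Statement 1.1 hold, as do (C1) and (C2).
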